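# NO REWEIGHTING NEEDED: A SHORT PROOF OF THE ORDERING OF VOTING, SELF-REFINEMENT, AND DEBATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Majority voting (MV), self-refinement (SR), and multi-agent debate (MAD) are three ways to spend a budget of language-model calls. Anonymous (2026) determined their strict ordering, for many agents and rounds, in an answer-level model. The difficult step is the convergence of debate, which that paper obtains by reweighting the probability simplex with an eigenvector of an auxiliary matrix. We show that this construction can be removed. The debate update already shrinks the ordinary $\ell_1$ distance to its equilibrium, as one identity and the triangle inequality show. The same inequality gives the convergence of self-refinement. The result is a short, self-contained proof of the full theorem under its original assumptions.

## 1 INTRODUCTION

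A language model can use extra calls to sample independent answers (Wang et al., 2022), to revise one answer (Madaan et al., 2023), or to run a debate (Du et al., 2023). Anonymous (2026, Theorem 4.1) compares these methods at equal cost. The signs of two margins, one for independent generation and one for the debate equilibrium, determine the eventual ranking of all three.

The main obstacle is that the numbers of agents and rounds may grow at unrelated rates. Each round adds sampling noise, and a proof must keep that noise from accumulating. Contraction would suffice, but the mean debate update is nonlinear and can move two distributions farther apart. The original proof therefore builds new coordinates, proves a contraction there, and transfers the estimate back.

The theorem, however, needs only distances to one point. This suggests a narrower question: *does the update, in its original coordinates, always move a distribution closer to the equilibrium?* We show that it does. Our contributions are:

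- **Direct contraction.** Each mean update multiplies the $\ell_1$ distance to equilibrium by at most $1-\gamma$. Here $\gamma$ is the smallest denominator among the weights defining the equilibrium, so it is positive by definition.
- **One lemma for both revision methods.** Self-refinement is the case of zero interaction and needs no separate stationarity check or coupling.
- **The full theorem.** We obtain all three limits along every joint growth sequence, and all four strict orderings. The appendices contain the whole proof and rely on no cited result.

## 2 RELATED WORK

**Theory of Multi-Agent Debate.** Estornell & Liu (2024) analyze how debate can reinforce a shared misconception, and Okawa (2026) studies biased consensus through mean-field dynamics. The model and theorem considered here are due to Anonymous (2026), whose proof is the only earlier one we know. We retain its outer steps: the fixed-point identities, the recursion for sampling error, and the use of unanimous rounds to separate MV from MAD. We reprove each of these. The new step replaces its central Lemma A.4, the contraction after reweighting.

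**Contraction of Nonlinear Chains.** Discarding a component shared by all transitions is the classical idea of Doeblin and of Dobrushin (1956). Our subtraction of the smallest redraw probability is an instance of it. Butkovsky (2013) extends this approach to nonlinear chains whose dependence on the current distribution does not exceed their mixing strength. Cloez & Thai (2013) obtain contraction for Fleming–Viot systems when mixing exceeds the oscillation of the killing rate. Both results compare arbitrary pairs of initial states and restrict the interaction. We compare only with the equilibrium and cover every interaction strength in the model.

**Selection and Mutation.** The debate equilibrium has the same algebraic form as the equilibrium of Kingman's (1978) house-of-cards model. Cloez & Gabriel (2022, Theorem 2.1(1a)) prove the continuous-time counterpart of our lemma at zero interaction. For their nonlinear equation, they pass through a linear equation and eigenfunction-weighted norms. Their convergence exponent, like our $\gamma$, is the smallest denominator in the equilibrium formula. Our argument works directly with the nonlinear update.

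## 3 PROBLEM SETTING

We use the model and notation of Anonymous (2026). There are $K\ge2$ answers, of which $g\in[K]$ is correct. A fresh call has distribution $p$, with every $p_b>0$. We also fix redraw probabilities $\alpha^{\mathrm S},\alpha^{\mathrm D}\in(0,1]^K$ and an interaction strength $\rho\in[0,1)$.

**Majority Voting.** MV takes a plurality vote over $T$ independent samples from $p$. Let $M_T(b)$ count the samples equal to $b$.

**Self-Refinement.** SR outputs the $T$-th state of a Markov chain started from $p$, with transitions

$$P^{\mathrm S}(b\mid a)=(1-\alpha^{\mathrm S}_a)\mathbf 1\{a=b\}+\alpha^{\mathrm S}_a\,p_b. \tag{1}$$

**Multi-Agent Debate.** In round 1, each of $N\ge2$ agents samples independently from $p$. Let $\mu_t$ be the empirical distribution of their answers in round $t$. Given the past, the agents move independently according to

$$P^{\mathrm D}(b\mid a,\mu_t)=(1-\alpha^{\mathrm D}_a)\mathbf 1\{a=b\}+\alpha^{\mathrm D}_a\,r(\mu_t)_b,\qquad r(u):=(1-\rho)p+\rho u. \tag{2}$$

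The output is a plurality vote over the answers in round $T_0$.

**Matched Model-Call Budget.** Each method receives $T=NT_0$ calls, and tied votes are resolved uniformly at random. The probabilities of outputting $g$ are denoted by $A_{\mathrm{MV}}$, $A_{\mathrm{SR}}$, and $A_{\mathrm{MAD}}$.

## 4 THEORETICAL ANALYSIS

We first define the two limiting distributions and state the theorem. We then present the one lemma that its proof needs. From here on, $\alpha:=\alpha^{\mathrm D}$ and $\alpha_{\min}:=\min_b\alpha_b$.

### 4.1 LONG-RUN DISTRIBUTIONS AND METHOD COMPARISON

**SR Stationary Distribution.** Let $s^{\mathrm S}$ be the probability vector with $s^{\mathrm S}_b\propto p_b/\alpha^{\mathrm S}_b$. All its entries are positive, so $0<s^{\mathrm S}_g<1$.

**MAD Equilibrium Distribution.** Define $z\in[0,\alpha_{\min})$ and the probability vector $u^\star$ by

$$\sum_b\frac{\alpha_bp_b}{\alpha_b-z}=\frac1{1-\rho},\qquad u^\star_b:=\frac{c\,p_b}{\alpha_b-z}, \tag{3}$$

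where $c>0$ is the normalizing constant. The sum increases continuously and strictly from $1$ to $\infty$ on $[0,\alpha_{\min})$, so exactly one such $z$ exists.

**Correct-Answer Margins.** For a probability vector $u$, put $d(u):=\min_{b\ne g}(u_g-u_b)$. The two relevant margins are $d_p:=d(p)$ and $d^\star_\rho:=d(u^\star)$.

**Theorem 4.1** (Complete eventual ordering; Anonymous, 2026). *Fix parameters as in Section 3 for which $d_p$ and $d^\star_\rho$ are nonzero. As $N$ and $T_0$ tend to infinity, at any relative rates,*

$$A_{\mathrm{MV}}\to\mathbf 1\{d_p>0\},\qquad A_{\mathrm{SR}}\to s^{\mathrm S}_g,\qquad A_{\mathrm{MAD}}\to\mathbf 1\{d^\star_\rho>0\}. \tag{4}$$

*In addition, for some finite $N_0$ and $T_{0,\min}$, the accuracies are ranked as in Table 1 for all $N\ge N_0$ and $T_0\ge T_{0,\min}$.*

Table 1: Ranking by accuracy for large $N$ and $T_0$.

| Baseline margin | Debate margin | Strict ordering |
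|---|---|---|
| $d_p>0$ | $d^\star_\rho>0$ | MV > MAD > SR |
| $d_p>0$ | $d^\star_\rho<0$ | MV > SR > MAD |
| $d_p<0$ | $d^\star_\rho>0$ | MAD > SR > MV |
| $d_p<0$ | $d^\star_\rho<0$ | SR > MAD > MV |

### 4.2 PROOF OVERVIEW

For $x\in\mathbb R^K$, write $\bar\alpha(x):=\sum_b\alpha_bx_b$. By (2), the conditional mean of $\mu_{t+1}$ is $F(\mu_t)$, where

$$F(u)_b:=(1-\alpha_b)u_b+\bar\alpha(u)\,r(u)_b. \tag{5}$$

**Lemma 4.2** (Contraction toward the equilibrium). *Let $\gamma:=\alpha_{\min}-z\in(0,1]$. Every probability vector $u$ satisfies*

$$\|F(u)-u^\star\|_1\le(1-\gamma)\,\|u-u^\star\|_1.$$

**Interpretation.** An error in the share of answer $b$ reaches the next round in two ways. Retention and copying carry it forward with weight $1-\alpha_b+z$. It also changes the total mass that redraws. Because the errors sum to zero, this second effect can be given weight $\alpha_b-\alpha_{\min}$. The two weights add to $1-\gamma$ for every $b$.

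The lemma gives the SR limit when $\rho=0$. It gives the MAD limit because the sampling errors of successive rounds are bounded by a geometric series. The MV limit is a standard tail bound. Finally, MV approaches its limit exponentially fast in $NT_0$, whereas unanimous rounds keep MAD at least $q^N$ away from both $0$ and $1$, for a fixed $q>0$. This orders the two methods when their limits agree. Appendix A proves the lemma, and Appendix B proves the theorem.

### 4.3 WHY THE COMPARISON USES THE EQUILIBRIUM

The map $F$ need not contract arbitrary pairs. Take $K=2$, $p=(\tfrac12,\tfrac12)$, $\alpha=(\tfrac12,1)$, and $\rho=\tfrac34$. Then

$$F(1-y,y)_2=\frac{(1+y)(1+6y)}{16},$$

whose slope at $y=1$ is $19/16$. The hypotheses of Butkovsky (2013, Theorem 2.2(i)) force a nonexpansive update, so they do not cover this example.

For a general reference point $v$, the calculation in Appendix A gives

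$$\|F(u)-F(v)\|_1\le\big(1-\alpha_{\min}+\rho\bar\alpha(v)\big)\|u-v\|_1.$$

This factor can exceed one. At $v=u^\star$, however, $\rho\bar\alpha(v)$ is exactly the root $z$, which lies below $\alpha_{\min}$.

## 5 DISCUSSION AND CONCLUSION

The eventual ordering of voting, self-refinement, and debate rests on an elementary inequality in the original coordinates. Table 2 lists the constructions that it replaces.

Table 2: Steps that are simplified. Lemma and section numbers in the middle column refer to Anonymous (2026).

| Step | Original proof | This proof |
|---|---|---|
| Contraction | Auxiliary matrix, left and right eigenvectors, conjugate stochastic matrix, nonlinear coordinate change, and minorization (Lemma A.4) | Identity (6) and the triangle inequality |
| Transfer between coordinates | Lipschitz bounds for the coordinate change and its inverse (Lemma A.4, Section B.1) | Not needed |
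| Uniqueness of the equilibrium | Separate converse argument (Lemma A.3) | Immediate from the contraction |
| SR limit | Stationarity check and coupling (Lemma A.1) | The case $\rho=0$ |

The shorter argument also preserves the quantitative conclusion. Our Lemma 4.2 and estimate (7) recover the finite-group approximation of Anonymous (2026, Lemma 4.2), with its constants given by $C_1=2$, $C_2=1/\gamma$, and $\chi=1-\gamma$.

## AI USE STATEMENT

An AI system developed the argument and wrote this paper. The proofs have not been checked in a proof assistant.

## A AUXILIARY RESULT

**Lemma 4.2 (restated).** *With $\gamma=\alpha_{\min}-z$, every probability vector $u$ satisfies $\|F(u)-u^\star\|_1\le(1-\gamma)\|u-u^\star\|_1$.*

*Proof.* The definition of $u^\star$ reads $\alpha_bu^\star_b=cp_b+zu^\star_b$. Summing over $b$ gives $\bar\alpha(u^\star)=c+z$, while the scalar equation in (3) gives $\bar\alpha(u^\star)=c/(1-\rho)$. Hence

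$$c=(1-\rho)\bar\alpha(u^\star),\qquad z=\rho\bar\alpha(u^\star).$$

It follows that $\alpha_bu^\star_b=\bar\alpha(u^\star)r(u^\star)_b$, that is, $F(u^\star)=u^\star$.

Put $x:=u-u^\star$. Since $r(u)-r(u^\star)=\rho x$,

$$\bar\alpha(u)r(u)-\bar\alpha(u^\star)r(u^\star)=\bar\alpha(x)\,r(u)+zx.$$

Since $\sum_ax_a=0$, we also have $\bar\alpha(x)=\sum_a(\alpha_a-\alpha_{\min})x_a$. Substituting into (5) gives

$$F(u)_b-u^\star_b=(1-\alpha_b+z)\,x_b+r(u)_b\sum_a(\alpha_a-\alpha_{\min})\,x_a. \tag{6}$$

All coefficients are nonnegative, and $\sum_br(u)_b=1$. The triangle inequality therefore yields

$$\|F(u)-u^\star\|_1\le\sum_b\big[(1-\alpha_b+z)+(\alpha_b-\alpha_{\min})\big]|x_b|=(1-\gamma)\|x\|_1.\qquad\square$$

## B PROOF OF THEOREM 4.1

**Theorem 4.1 (restated).** *If $d_p\ne0$ and $d^\star_\rho\ne0$, the limits (4) hold as $\min(N,T_0)\to\infty$, and Table 1 holds once $N$ and $T_0$ exceed fixed finite thresholds.*

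Throughout, $T=NT_0$, and $0^0$ is read as $1$.

### B.1 THE THREE LIMITS

**Debate.** Given the past, $\mu_{t+1,b}$ is an average of $N$ independent indicators. Its conditional mean is $F(\mu_t)_b$, and its conditional variance is at most $F(\mu_t)_b/N$. Two applications of Cauchy–Schwarz give

$$\mathbb E\|\mu_{t+1}-F(\mu_t)\|_1\le\mathbb E\sum_b\sqrt{F(\mu_t)_b/N}\le\sqrt{K/N}.$$

By Lemma 4.2, the errors $e_t:=\mathbb E\|\mu_t-u^\star\|_1$ satisfy $e_{t+1}\le(1-\gamma)e_t+\sqrt{K/N}$. Since $e_1\le2$,

$$e_t\le2(1-\gamma)^{t-1}+\gamma^{-1}\sqrt{K/N}. \tag{7}$$

The final vote is correct if $d(\mu_{T_0})>0$ and incorrect if $d(\mu_{T_0})<0$. Moreover, $|d(u)-d(u^\star)|\le\|u-u^\star\|_1$, because each function $u_g-u_b$ is $1$-Lipschitz in $\ell_1$. Markov's inequality now gives

$$\big|A_{\mathrm{MAD}}-\mathbf 1\{d^\star_\rho>0\}\big|\le\Pr\big(\|\mu_{T_0}-u^\star\|_1\ge|d^\star_\rho|\big)\le\frac{e_{T_0}}{|d^\star_\rho|}. \tag{8}$$

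**Self-Refinement.** By (1), the law of the SR chain evolves under the map (5) with $(\alpha,\rho)$ replaced by $(\alpha^{\mathrm S},0)$. For these parameters, (3) gives $z=0$ and $u^\star=s^{\mathrm S}$. Iterating Lemma 4.2 yields

$$|A_{\mathrm{SR}}-s^{\mathrm S}_g|\le2\big(1-\min_b\alpha^{\mathrm S}_b\big)^{T-1}. \tag{9}$$

**Voting.** We use the exponential-moment method of Chernoff (1952). Suppose $p_a-p_b\ge|d_p|$, and put $\theta:=\sqrt{p_a/p_b}>1$. Markov's inequality and independence give

$$\Pr\big(M_T(b)\ge M_T(a)\big)\le\mathbb E\,\theta^{M_T(b)-M_T(a)}=\big(1-(\sqrt{p_a}-\sqrt{p_b})^2\big)^T\le e^{-Td_p^2/2},$$

where the last step uses $(\sqrt{p_a}+\sqrt{p_b})^2\le2$. If $d_p>0$, an incorrect vote requires this event for $a=g$ and some $b\ne g$. If $d_p<0$, a correct vote requires it for $b=g$ and a fixed mode $a$ of $p$. In both cases,

$$\big|A_{\mathrm{MV}}-\mathbf 1\{d_p>0\}\big|\le(K-1)e^{-Td_p^2/2}. \tag{10}$$

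The bounds (7)–(10) tend to zero as $\min(N,T_0)\to\infty$. This proves (4).

### B.2 STRICT ORDERING

Choose $N_0$ and $T_{0,\min}\ge2$ so that the errors in (8)–(10) are all less than $\tfrac12\min(s^{\mathrm S}_g,1-s^{\mathrm S}_g)$ for $N\ge N_0$ and $T_0\ge T_{0,\min}$. In this range, a method with limit $1$ is strictly above SR, and a method with limit $0$ is strictly below SR.

It remains to compare MV with MAD, for which we use the unanimity argument of Anonymous (2026). By (2), every debate transition has probability at least $q:=(1-\rho)\alpha_{\min}\min_bp_b>0$. The last round is therefore unanimous for any prescribed answer with probability at least $q^N$. Applying this to $g$ and to one wrong answer gives

$$q^N\le A_{\mathrm{MAD}}\le1-q^N.$$

Enlarge $T_{0,\min}$ so that $Ke^{-T_{0,\min}d_p^2/2}\le q$, a condition that does not involve $N$. For $T_0\ge T_{0,\min}$, (10) then gives

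$$\big|A_{\mathrm{MV}}-\mathbf 1\{d_p>0\}\big|<\big(Ke^{-T_0d_p^2/2}\big)^N\le q^N.$$

Thus $A_{\mathrm{MV}}>A_{\mathrm{MAD}}$ if $d_p>0$, and $A_{\mathrm{MV}}<A_{\mathrm{MAD}}$ if $d_p<0$. Together with the comparisons to SR, this proves all four rows of Table 1. $\square$
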